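# Semidefinite and Hyperbolic Saddle Points in Õ(ε^{-2/3}) Newton Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of solving a homogeneous conic system or certifying that it is nearly infeasible. For normalized data with margin $\rho$, Mirror Prox needs $O(\sqrt{\log n}/\rho)$ iterations. The exponent of $1/\rho$ was recently lowered to $2/3$ for linear inequalities. We obtain the exponent $2/3$ for the Lorentz cone, the semidefinite cone and every other pointed hyperbolicity cone, counting Newton steps in place of matrix-vector products.

More generally, we solve any bilinear saddle point problem with payoffs in $[-1,1]$ between the bases of two such cones' duals to accuracy $\epsilon$ in $\tilde O(\epsilon^{-2/3})$ Newton steps. The count is polylogarithmic in the degrees of the cones and otherwise independent of the dimension. For semidefinite feasibility and quantum zero-sum games, this gives deterministic Boolean circuits of polynomial size and depth $\epsilon^{-2/3}$, up to polylogarithmic factors. We also prove that deterministic matrix-vector methods cannot reach this exponent on the semidefinite cone in high dimension. We do not improve the total work of Mirror Prox.

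## 1. Introduction

Training a linear classifier amounts to finding $y$ with $A^Ty>0$. Its conic version replaces the nonnegative orthant by a proper cone $\mathcal K$. Fix $e\in\operatorname{int}\mathcal K^*$ and let $\Delta(\mathcal K)=\{x\in\mathcal K:\langle e,x\rangle=1\}$. The *Conic Dual Feasibility Problem* (CDFP) asks for $y\in\mathbb R^m$ with
$$A^*y\in\operatorname{int}\mathcal K^*. \tag{1}$$
An *$\epsilon$-solution* of the *Conic Alternative Problem* (CAP) is a point
$$x\in\Delta(\mathcal K)\quad\text{with}\quad\|Ax\|_2\le\epsilon. \tag{2}$$
We normalize so that $\|Ax\|_2\le1$ on $\Delta(\mathcal K)$. Difficulty is measured by the *margin*
$$\rho(A)=\max_{\|y\|_2=1}\ \min_{x\in\Delta(\mathcal K)}\langle y,Ax\rangle .$$

Yu, Kılınç-Karzan and Carbonell (2014) treated (1) and (2) together as a *Bilinear Saddle Point Problem* (BSPP). For the orthant, the Lorentz cone and the semidefinite cone, they showed that Mirror Prox solves (1) in $O(\sqrt{\log n}/\rho(A))$ iterations and (2) in $O(\sqrt{\log n}/\epsilon)$ iterations. The attraction of these bounds is their weak dependence on $n$. Interior point methods, in comparison, take about $\sqrt n$ Newton steps.

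For the orthant, Karmarkar, O'Carroll and Sidford (2026a;b) have since reduced both the number of matrix-vector products and the parallel depth to $\tilde O(\rho^{-2/3})$. To our knowledge, the best nearly size-independent bound for semidefinite problems still has exponent one.

In this paper, we lower that exponent to $2/3$ and show that more than matrix-vector products is needed to do so.

- **Newton steps.** Suppose $\mathcal K^*$ is a pointed hyperbolicity cone of degree $n$, with oracle access to the standard smoothing of its largest eigenvalue. Then $\tilde O(\max\{\rho(A),\epsilon\}^{-2/3})$ Newton steps solve (1) or (2) (Theorem 3). The rate $\tilde O(\epsilon^{-2/3})$ also holds for normalized games in which both players use such cones (Theorem 2).
- **Parallel depth.** For products of orthants, Lorentz cones and semidefinite cones, the method runs in finite precision with polynomial work and polylogarithmic depth per step (Theorem 4).
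- **Matrix-vector products.** On the semidefinite cone with $m,n\ge\rho^{-2}$, deterministic methods that only apply $A$ and $A^*$ need $\Omega(\min\{\rho^{-2},\rho^{-1}\sqrt{\log n/\log(1/\rho)}\})$ products (Theorem 5). The better of Mirror Prox and the perceptron is thus optimal in that class, up to a factor $\sqrt{\log(1/\rho)}$.

Throughout, $\tilde O$ hides factors polylogarithmic in the degrees and the inverse accuracy. A Newton step solves one linear system, so it costs more work than a Mirror Prox iteration. Our gain is in the number of sequential steps.

## 2. Related Work

Table 1 compares the bounds for CDFP.

| Method | Cones | Steps | Main operation |
|---|---|---|---|
| Mirror Prox, smoothing | hyperbolic | $O(\sqrt{\log n}/\rho)$ | matrix-vector product |
| Interior point | hyperbolic | $\tilde O(\sqrt n)$ | linear system |
| Karmarkar et al. (2026a) | orthant | $\tilde O(\rho^{-2/3})$ | matrix-vector product |
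| Karmarkar et al. (2026b), randomized | orthant | $\tilde O(\rho^{-2/3})$ | linear system |
| **This paper** | **hyperbolic** | $\tilde O(\rho^{-2/3})$ | linear system |

*Table 1. Number of sequential steps needed to solve CDFP with margin $\rho>0$.*

The first group of methods has rate $1/\epsilon$. Nemirovski (2004) and Nesterov (2007) obtained it for semidefinite problems. Renegar (2019) extended smoothing to hyperbolic programs, using the function that we use below. For quantum zero-sum games, Vasconcelos et al. (2023) improved the algorithm of Jain and Watrous (2009) to the same rate. Interior point methods for hyperbolicity cones are due to Güler (1997).

The second group reaches the exponent $2/3$ by taking long implicit steps, whose length is balanced against the distance moved. This idea is due to Monteiro and Svaiter (2012). It appears in ball acceleration (Carmon et al., 2020) and in the dynamic proximal point method of Karmarkar et al. (2025). Our outer loop uses it as well.

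In the matrix-game methods of this group, the implicit steps rest on a stability property: the softmax Hessian, or the corresponding local norm, changes by only a constant factor on a ball of constant radius. This property fails already for $2\times2$ matrices (Section 5.1). We use only a weaker, one-directional inequality of the type introduced by Bach (2010). Li and Cevher (2019) used such an inequality for a log-partition function. We derive it from theorems of Stahl (2013) and Helton and Vinnikov (2007).

Our main contribution is a way to compute a long implicit step from this inequality alone, with a nearly logarithmic number of unconstrained Newton steps. Mixed norms similar to ours were used for path following by Lee and Sidford (2014).

For the orthant, matrix-vector lower bounds with exponent $2/3$ were proved by Kornowski and Shamir (2026) and by Wu and Fang (2026). Our lower bound uses the telescoping construction of the former, which goes back to Nemirovsky (1992).

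## 3. Notation and Preliminaries

For compact convex sets $X,Y$, the BSPP $\max_{y\in Y}\min_{x\in X}\langle y,Ax\rangle$ has the residual
$$\epsilon_{\rm sad}(x,y)=\max_{y'\in Y}\langle y',Ax\rangle-\min_{x'\in X}\langle y,Ax'\rangle .$$
The support function of a set $Z$ is $\sigma_Z(\theta)=\max_{z\in Z}\langle z,\theta\rangle$.

A homogeneous polynomial $p$ of degree $n$ is *hyperbolic* in direction $e$ if $p(e)\ne0$ and, for every $\theta$, the polynomial $t\mapsto p(te-\theta)$ has only real roots. These roots are the *eigenvalues* $\lambda_i(\theta)$. The set $\{\theta:\lambda_{\min}(\theta)\ge0\}$ is a convex cone (Gårding, 1959), which we always assume to be pointed.

When this cone is $\mathcal K^*$, we call $\Delta(\mathcal K)$ a *hyperbolic base of degree $n$*. By conic duality, its support function is $\lambda_{\max}$. The main examples are:

- the simplex, with $p=\prod_i\theta_i$;
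- the base $\mathcal B_m\times\{1\}$ of the Lorentz cone, of degree 2, where $\mathcal B_m$ is the Euclidean unit ball;
- the set of $n\times n$ real or complex density matrices, with $p=\det$.

Products of cones correspond to products of polynomials.

We use two published results.

**Fact A** (Helton and Vinnikov, 2007; Lewis, Parrilo and Ramana, 2005). *Let $q$ be a polynomial of degree $n$ on $\mathbb R^3$, hyperbolic in direction $(1,0,0)$, with $q(1,0,0)=1$. Then $q(t,a,b)=\det(tI-aB_0-bB_1)$ for some real symmetric $n\times n$ matrices $B_0,B_1$.*

**Fact B** (Stahl, 2013). *For Hermitian $B_0,B_1$, there is a finite positive measure $\mu$ on $[\lambda_{\min}(B_1),\lambda_{\max}(B_1)]$ such that $\operatorname{Tr}e^{B_0+sB_1}=\int e^{su}\,d\mu(u)$ for all real $s$.*

## 4. General Newton Prox Framework

The setup has the following components.

- *Norm:* a norm $\|\cdot\|$ on a Euclidean space, with dual norm $\|\cdot\|_*$.
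- *Domain:* a compact convex set $Z$ in the unit ball of $\|\cdot\|_*$.
- *Operator:* a skew-symmetric linear map $J$ with $\|Jz\|\le\|z\|_*$.
- *Potential:* a convex $C^3$ function $\Phi$ such that, for all $\theta$ and $V$,
$$\sigma_Z(\theta)-\Omega\le\Phi(\theta)\le\sigma_Z(\theta),\tag{P1}$$
$$|V|_\theta^2:=D^2\Phi(\theta)[V,V]\le\|V\|^2,\tag{P2}$$
$$\big|D^3\Phi(\theta)[V,V,V]\big|\le2\|V\|\,|V|_\theta^2.\tag{P3}$$
- *Bregman distance:* $B(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle\nabla\Phi(\theta),\theta'-\theta\rangle$.

Convexity and (P1) give $\langle\nabla\Phi(\theta),V\rangle\le\lim_{s\to\infty}\Phi(\theta+sV)/s=\sigma_Z(V)$ for every $V$. Hence $\nabla\Phi(\theta)\in Z$. Both $\Phi$ and $\nabla\Phi$ are therefore 1-Lipschitz, the latter by (P2).

The goal is a point $z\in Z$ for which $\sigma_Z(Jz)$ is small. This quantity is nonnegative because $\langle z,Jz\rangle=0$.

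**Lemma 1.**

*(a) If $\|V\|\le\frac12$, then $\frac13|V|_\theta^2\le B(\theta+V,\theta)\le|V|_\theta^2$.*

*(b) For all $W$, $\langle\nabla\Phi(\theta')-\nabla\Phi(\theta),W\rangle\le B(\theta,\theta')+B(\theta+W,\theta)$.*

*(c) $\frac12\|\nabla\Phi(\theta')-\nabla\Phi(\theta)\|_*^2\le B(\theta,\theta')\le\frac12\|\theta-\theta'\|^2$.*

**The implicit step.** Given a center $\theta$ and a step size $\eta\ge0$, consider the equation
$$z=\nabla\Phi(\theta+\eta Jz).\tag{3}$$
Throughout, $\lambda=1+\eta$. For a trial point $z$, put
$$\vartheta=\theta+\eta Jz,\qquad r=\nabla\Phi(\vartheta)-z,\qquad H=\nabla^2\Phi(\vartheta).$$
A *Newton step* replaces $z$ by $z+\delta$, where
$$(I-\eta HJ)\,\delta=r.\tag{4}$$

The analysis uses the mixed norm $N_\vartheta(V)=\max\{\|V\|,\lambda|V|_\vartheta\}$, its dual $N_\vartheta^*$, and the *proximity* $\pi(z)=\lambda^2N^*_\vartheta(r)$. The algorithm never computes these quantities.

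**Lemma 2** (Corrector).

*(a) Equation (3) has a unique solution $z(\eta)$, which lies in $Z$. The matrix in (4) is invertible, and $\|\delta\|_*\le3\lambda\|r\|_*$.*

*(b) If $\|\tilde z-z\|_*\le\zeta\le1/(10\lambda^2)$, then $\pi(\tilde z)\le2\pi(z)+\lambda^3\zeta$.*

*(c) Suppose $\pi(z)\le10^{-3}$ and $0<\zeta\le1/(2000\lambda^3)$. Then $O(\log\log(1/\zeta))$ Newton steps, each computed with error at most $\zeta$ in $\|\cdot\|_*$, give a point within $12\lambda^2\zeta$ of $z(\eta)$.*

**Choosing the step size.** We follow the curve $z(\eta)$ from $\eta=0$, keeping the center fixed. Two quantities control the process. For $z=z(\eta)$, define
$$q(\eta)=\lambda^2\big[\Phi(\theta)-\Phi(\theta+\eta Jz)\big],$$
$$g(h)=(\lambda+h)^2\big[\Phi(\theta+(\eta+h)Jz)-\Phi(\theta+\eta Jz)\big].$$
The first measures the progress made by the implicit step. The second tests whether $\eta$ can safely be increased by $h$. Fix $\kappa=10^{-4}$ and $c=\kappa^2/8$. We have not optimized these constants.

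**Lemma 3** (Predictor). *Let $0<h\le\lambda$.*

*(a) If $g(h)\le4\kappa^2$, then $z(\eta)$ has proximity at most $4\kappa$ for the step size $\eta+h$.*

*(b) If $h\le\kappa/(2\lambda)$, then $g(h)\le\kappa^2$.*

*(c) The function $q$ is nonnegative and nondecreasing. If $\eta<\eta^*\le2\eta$ and $q(\eta^*)\le c$, then $g(h)\le\kappa^2$ for all $h\le(\eta^*-\eta)/2$.*

Part (c) is the key statement. Until the implicit step has made enough progress, one prediction covers a constant fraction of the remaining interval, however long that interval is.

---
**Algorithm 1: Newton Prox**

Set $M=(\Omega+1)/\epsilon$, $\Lambda=2M+2$, $\xi=c/(16\Lambda^4)$, $w=0$, $S=0$.

**While** $S<M$, perform one *round*:

1. Set $\theta=Jw$, $\eta=0$, $z=\nabla\Phi(\theta)$.
2. **Repeat** until $\eta\ge M$ or $q(\eta)\ge c/2$:
   - Let $h$ be the largest number $\lambda2^{-j}$, with $0\le j\le\lceil\log_2(2\Lambda^2/\kappa)\rceil$, such that $g(h)\le2\kappa^2$.
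   - Set $\eta\leftarrow\eta+h$. Apply Lemma 2(c) to $z$ with $\zeta=\xi/(12\Lambda^2)$.
3. Set $\hat z=\nabla\Phi(\theta+\eta Jz)$, $w\leftarrow w+\eta\hat z$, $S\leftarrow S+\eta$.

**Output** $\bar z=w/S$.

---

The tests evaluate $g$ and $q$ at the current approximation $z$. Values of $\Phi$ and the initial $z$ may have error $\xi$. The point $\hat z$ may be replaced by any point of $Z$ within distance $\xi$.

**Theorem 1.** *For $0<\epsilon\le1$, Algorithm 1 returns $\bar z\in Z$ with $\sigma_Z(J\bar z)\le\epsilon$. It performs $O((\Omega+1)\epsilon^{-2/3})$ rounds. Each round uses $O(\log\Lambda\log\log\Lambda)$ Newton steps and $O(\log^2\Lambda)$ evaluations of $\Phi$.*

## 5. Conic Feasibility Problems

We first construct a potential for every hyperbolic base. We then apply Theorem 1 and discuss the cost of a step. All proofs are in the appendix.

### 5.1. Customization for Hyperbolic Cones

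**Lemma 4.** *For a hyperbolic base of degree $n$, the function*
$$\Phi(\theta)=\log\Big(\frac1n\sum_ie^{\lambda_i(\theta)}\Big)$$
*satisfies (P1)–(P3) with $\|V\|=\max_i|\lambda_i(V)|$ and $\Omega=\log n$. For $\mathcal B_m$, so does $\log\cosh\|\theta\|_2$, with the Euclidean norm and $\Omega=\log2$.*

The Hessian of this function is not stable. Take $\theta=\begin{pmatrix}0&s\\s&-t\end{pmatrix}$, $V=\operatorname{diag}(0,1)$ and $R=\sqrt{t^2/4+s^2}$. Direct differentiation gives
$$|V|_\theta^2=\frac{t^2}{16R^2\cosh^2R}+\frac{s^2\tanh R}{4R^3}.$$
As $t\to\infty$, this is asymptotic to $e^{-t}$ for $s=0$, and to $2s^2/t^3$ for any fixed $s\ne0$. So Hessians at any fixed positive distance can differ by an unbounded factor.

### 5.2. Convergence Analysis

We regard $\mathcal B_m$ as a hyperbolic base of degree 2. The next two theorems assume that the potentials of Lemma 4, their gradients and their Hessians can be evaluated.

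**Theorem 2.** *Let $X,Y$ be hyperbolic bases of degrees $n_1,n_2$. Suppose $|\langle y,Ax\rangle|\le1$ on $X\times Y$, and let $0<\epsilon\le1$. Newton Prox finds $(x,y)\in X\times Y$ with $\epsilon_{\rm sad}(x,y)\le\epsilon$ in*
$$O\big(\log(2n_1n_2)\,\epsilon^{-2/3}\log\Lambda\log\log\Lambda\big)$$
*Newton steps, where $\Lambda=O(\log(2n_1n_2)/\epsilon)$.*

Linear terms in the payoff can be absorbed into $A$, since $\langle e,x\rangle=1$ on a base. The theorem therefore covers the following problems.

- Semidefinite feasibility over density matrices, with constraints $\operatorname{Tr}(A_ix)\le b_i$, where $\|A_i\|\le1$ and $|b_i|\le1$, to additive error $\epsilon$.
- Quantum zero-sum games with payoff $\operatorname{Tr}(R(x\otimes y))$ and $\|R\|\le1$.

**Theorem 3.** *Let $\mathcal K^*$ be a pointed hyperbolicity cone, let $\|Ax\|_2\le1$ on $\Delta(\mathcal K)$, and let $0<\epsilon\le1$.*

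*(a) Without knowing $\rho(A)$, one obtains a solution of CDFP or an $\epsilon$-solution of CAP in $\tilde O(\max\{\rho(A),\epsilon\}^{-2/3})$ Newton steps. If $\rho(A)>\epsilon$, the output solves CDFP.*

*(b) Given $\gamma>0$ with $\rho(A)\le-\gamma$, one obtains an $\epsilon$-solution of CAP in $\tilde O(\gamma^{-2/3})\log(2/\epsilon)$ Newton steps.*

Part (b) uses the residual-refinement idea of Epelman and Freund (2000) and Soheili and Peña (2013).

### 5.3. Complexity per Iteration

For the standard cones, no oracle and no exact real arithmetic are needed.

**Theorem 4.** *Let each of $X,Y$ be a Euclidean ball or the standard base of a finite product of orthants, Lorentz cones and real or complex semidefinite cones. Let $A$ be a rational matrix, written out in full with $L$ bits, such that $|\langle y,Ax\rangle|\le1$ on $X\times Y$. Let $0<\epsilon\le1$. Then uniform deterministic Boolean circuits of size $\operatorname{poly}(L/\epsilon)$ and depth $\epsilon^{-2/3}\operatorname{polylog}(L/\epsilon)$ compute $(x,y)\in X\times Y$ with $\epsilon_{\rm sad}(x,y)\le\epsilon$.*

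## 6. Limits of Matrix-Vector Methods

On the orthant, the exponent $2/3$ is attainable with matrix-vector products alone. On the semidefinite cone it is not, at least for deterministic methods. A *query* consists of an arbitrary symmetric matrix $x$ and a vector $y$, and returns $(Ax,A^*y)$.

**Theorem 5.** *Let $0<\rho\le1/8$ and $m,n\ge\rho^{-2}$. Suppose a deterministic algorithm solves CDFP on the $n\times n$ semidefinite cone for every normalized $A$ with $\rho(A)\ge\rho$. Then in the worst case it makes*
$$\Omega\left(\min\left\{\frac1{\rho^2},\ \frac1\rho\sqrt{\frac{\log n}{\log(1/\rho)}}\right\}\right)$$
*queries.*

The part $\Omega(1/\rho)$ is essentially the classical bound for linear equations (Nemirovsky, 1992). The additional factor shows that the dependence of Mirror Prox on $n$ cannot be removed. For $m=n=\lceil\rho^{-2}\rceil$, Theorems 3 and 5 give a polynomial separation between Newton steps and deterministic matrix-vector queries.

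## 7. Conclusions

We have lowered the exponent in the nearly size-independent iteration bound for normalized conic feasibility from $1$ to $2/3$, for all pointed hyperbolicity cones. The same exponent holds for games between two hyperbolic bases, and for parallel depth on the standard cones. Deterministic matrix-vector methods cannot attain it on the semidefinite cone.

We prove no lower bound for general parallel algorithms, and we report no experiments. It remains open whether the work per step can be brought close to that of Mirror Prox for useful classes of structured data.

## References

Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4, 2010.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., and Tian, K. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020.

Csanky, L. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 5, 1976.

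Epelman, M. and Freund, R. M. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. *Math. Program.*, 88, 2000.

Gårding, L. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8, 1959.

Güler, O. Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.*, 22, 1997.

Helton, J. W. and Vinnikov, V. Linear matrix inequality representation of sets. *Comm. Pure Appl. Math.*, 60, 2007.

Jain, R. and Watrous, J. Parallel approximation of non-interactive zero-sum quantum games. In *CCC*, 2009.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving zero-sum games with fewer matrix-vector products. In *FOCS*, 2025.

Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

Karmarkar, I., O'Carroll, L., and Sidford, A. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

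Kornowski, G. and Shamir, O. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised 2026.

Lee, Y. T. and Sidford, A. Path finding methods for linear programming. In *FOCS*, 2014.

Lewis, A. S., Parrilo, P. A., and Ramana, M. V. The Lax conjecture is true. *Proc. Amer. Math. Soc.*, 133, 2005.

Li, Y.-H. and Cevher, V. Convergence of the exponentiated gradient method with Armijo line search. *J. Optim. Theory Appl.*, 181, 2019.

Monteiro, R. D. C. and Svaiter, B. F. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.*, 22, 2012.

Nemirovski, A. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15, 2004.

Nemirovsky, A. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

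Nesterov, Y. Smoothing technique and its applications in semidefinite optimization. *Math. Program.*, 110, 2007.

Renegar, J. Accelerated first-order methods for hyperbolic programming. *Math. Program.*, 173, 2019.

Soheili, N. and Peña, J. A primal-dual smooth perceptron–von Neumann algorithm. In *Discrete Geometry and Optimization*, 2013.

Stahl, H. R. Proof of the BMV conjecture. *Acta Math.*, 211, 2013.

Vasconcelos, F., Vlatakis-Gkaragkounis, E.-V., Mertikopoulos, P., Piliouras, G., and Jordan, M. I. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. arXiv preprint, 2023.

Wu, W. and Fang, C. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

Yu, A. W., Kılınç-Karzan, F., and Carbonell, J. G. Saddle points and accelerated perceptron algorithms. In *ICML*, 2014.

# Appendix

## 8. Proofs Omitted from the Main Text

### Proof of Lemma 1

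By (P3) and Grönwall's inequality,
$$e^{-2s\|V\|}|V|_\theta^2\le|V|^2_{\theta+sV}\le e^{2s\|V\|}|V|_\theta^2\qquad(s\ge0).\tag{5}$$

(a) We have $B(\theta+V,\theta)=\int_0^1(1-s)|V|^2_{\theta+sV}\,ds$. For $\|V\|\le\frac12$, (5) places this between $|V|_\theta^2\int_0^1(1-s)e^{-s}ds\ge\frac13|V|_\theta^2$ and $|V|_\theta^2\int_0^1(1-s)e^{s}ds\le|V|_\theta^2$.

(b) The right side minus the left side equals $B(\theta+W,\theta')$, which is nonnegative.

(c) The upper bound follows from (P2). For the lower bound, insert $B(\theta+W,\theta)\le\frac12\|W\|^2$ into (b) and maximize over $W$. ∎

### Proof of Lemma 2

*Step 1: the mixed norm is stable.* By (P3), $|D^3\Phi(\vartheta)[V,V,V]|\le2N_\vartheta(V)^3/\lambda^2$. Polarization of a symmetric trilinear form loses at most a factor $3^3/3!$. Therefore
$$|D^3\Phi(\vartheta)[U,V,W]|\le\frac9{\lambda^2}N_\vartheta(U)N_\vartheta(V)N_\vartheta(W).\tag{6}$$

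Suppose $N_\vartheta(V)\le1/10$, and write $N_s=N_{\vartheta+sV}$ for $s\in[0,1]$. By (5), $N_s(V)\le e^{0.1}N_0(V)$. For any $W$, the function $s\mapsto N_s(W)^2$ is Lipschitz. By (6), its derivative is almost everywhere bounded in absolute value by
$$9N_s(V)N_s(W)^2\le N_s(W)^2 .$$
Hence
$$N_s(W)\le2N_{s'}(W)\qquad\text{for all }s,s'\in[0,1].\tag{7}$$

Let $r^+=\nabla\Phi(\vartheta+V)-\nabla\Phi(\vartheta)-HV$. Taylor's formula, (6) and (7) give
$$\langle r^+,W\rangle=\int_0^1(1-s)\,D^3\Phi(\vartheta+sV)[V,V,W]\,ds\le\frac{12}{\lambda^2}N_0(V)^2N_1(W).\tag{8}$$

*Step 2: the linear system.* Let $\delta$ satisfy (4), and set $V=\eta J\delta$. Then $\delta=r+HV$. Write $N=N_\vartheta(V)$ and $\pi=\lambda^2N_\vartheta^*(r)$.

Skew-symmetry gives $\langle\delta,V\rangle=0$. Consequently
$$\lambda^2|V|_\vartheta^2=-\lambda^2\langle r,V\rangle\le\pi N.$$
By (P2), $\|W\|\le N_\vartheta(W)\le\lambda\|W\|$ for every $W$. Dualizing,
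$$N_\vartheta^*(r)\le\|r\|_*\le\lambda N_\vartheta^*(r).\tag{9}$$
Also $\|HV\|_*\le|V|_\vartheta$, by Cauchy–Schwarz and (P2). Thus
$$\|V\|\le\lambda\|\delta\|_*\le\pi+\sqrt{\pi N}.$$
Both terms defining $N$ are now at most $\pi+\sqrt{\pi N}$. Solving this inequality gives
$$N\le3\pi,\qquad\lambda\|\delta\|_*\le3\pi.\tag{10}$$
In particular, $r=0$ forces $\delta=0$, so the matrix is invertible. Equations (9) and (10) give $\|\delta\|_*\le3\lambda\|r\|_*$.

A solution of (3) exists in $Z$ by Brouwer's theorem. If $z,z'$ are two solutions, with corresponding points $\vartheta,\vartheta'$, then
$$B(\vartheta,\vartheta')+B(\vartheta',\vartheta)=\langle z-z',\eta J(z-z')\rangle=0.$$
Lemma 1(c) gives $z=z'$. This proves (a).

*Step 3: perturbations.* Replacing $z$ by $\tilde z$ moves $\vartheta$ by a vector $U$ with $\|U\|\le\eta\zeta$. Hence $N_\vartheta(U)\le\lambda^2\zeta\le1/10$. By (7), the dual mixed norm changes by at most a factor 2. The residual changes by at most $\eta\zeta+\zeta=\lambda\zeta$ in $\|\cdot\|_*$. With (9), this proves (b).

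*Step 4: convergence.* After an exact Newton step, the residual is the vector $r^+$ of Step 1. If $\pi(z)\le1/216$, then (8) and (10) give
$$\pi(z+\delta)\le108\,\pi(z)^2\le\pi(z)/2.$$
By (9) and (10), exact Newton iterates converge to $z(\eta)$. Summing the step lengths gives
$$\|z-z(\eta)\|_*\le6\pi(z)/\lambda.\tag{11}$$

With errors of size $\zeta$, part (b) gives
$$\pi_{k+1}\le216\pi_k^2+\lambda^3\zeta\le\max\{432\pi_k^2,\ 2\lambda^3\zeta\}.$$
By induction, $432\pi_k\le\max\{2^{-2^k},\,864\lambda^3\zeta\}$. After $O(\log\log(1/\zeta))$ steps we therefore have $\pi_k\le2\lambda^3\zeta$. Now (11) proves (c). ∎

### Proof of Lemma 3

Let $z=z(\eta)$ and $\vartheta=\theta+\eta Jz$, so that $z=\nabla\Phi(\vartheta)$. Put $\Psi(\cdot)=B(\cdot,\vartheta)$. This function is convex and nonnegative, and it vanishes at $\vartheta$. Since $\langle z,Jz\rangle=0$,
$$g(h)=(\lambda+h)^2\,\Psi(\vartheta+hJz),\qquad D:=\Phi(\theta)-\Phi(\vartheta)=\Psi(\theta)\ge0.$$
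In particular, $g$ is nondecreasing for $h\ge0$, and $q(\eta)=\lambda^2D\ge0$.

(a) Put $\lambda'=\lambda+h$ and $\vartheta'=\vartheta+hJz$. For the step size $\eta+h$, the residual of $z$ is $r=\nabla\Phi(\vartheta')-\nabla\Phi(\vartheta)$. Let $W$ satisfy $\|W\|\le1$ and $\lambda'|W|_{\vartheta'}\le1$. Lemma 1(b) and 1(a) give
$$\langle-r,2\kappa W\rangle\le B(\vartheta',\vartheta)+B(\vartheta'+2\kappa W,\vartheta')\le\frac{g(h)+4\kappa^2}{\lambda'^2}.$$
The proximity is therefore at most $8\kappa^2/(2\kappa)=4\kappa$.

(b) Since $\|Jz\|\le1$, Lemma 1(c) gives $g(h)\le(2\lambda)^2h^2/2\le\kappa^2$.

(c) Let $\eta^*>\eta$, and define $z^*,\vartheta^*,D^*$ accordingly. By skew-symmetry,
$$B(\vartheta^*,\vartheta)=D-D^*-\eta^*\langle z,Jz^*\rangle,$$
$$B(\vartheta,\vartheta^*)=D^*-D+\eta\langle z,Jz^*\rangle.$$
Eliminating the inner product gives
$$\eta\,B(\vartheta^*,\vartheta)+\eta^*B(\vartheta,\vartheta^*)=(\eta^*-\eta)(D^*-D).\tag{12}$$
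Hence $D^*\ge D$, and $q$ is nondecreasing.

Now assume $h^*:=\eta^*-\eta\le\eta$ and $q(\eta^*)\le c$. Then (12) gives $\Psi(\vartheta^*)\le D^*$. Write
$$\vartheta^*=\vartheta+h^*Jz+V,\qquad V=\eta^*J(z^*-z).$$
By Lemma 1(c), $\|V\|\le\eta^*\sqrt{2D^*}\le\sqrt{2c}\le\frac12$.

We apply convexity of $\Psi$ twice. First, since $\theta=\vartheta-\eta Jz$,
$$\vartheta+\frac\eta{\eta^*}V=\frac\eta{\eta^*}\vartheta^*+\frac{h^*}{\eta^*}\theta.$$
The value of $\Psi$ at this point is at most $D^*$. Since $\eta/\eta^*\ge\frac12$, Lemma 1(a) gives $|V|_\vartheta^2\le12D^*$.

Second,
$$\vartheta+\tfrac{h^*}2Jz=\tfrac12\vartheta^*+\tfrac12(\vartheta-V).$$
By Lemma 1(a), the value of $\Psi$ at this point is at most $\frac12D^*+\frac12|V|_\vartheta^2\le7D^*$. Hence $g(h^*/2)\le7q(\eta^*)\le\kappa^2$. Monotonicity of $g$ completes the proof. ∎

### Proof of Theorem 1

*Accuracy.* Every increase starts from $\eta<M$ and has $h\le\lambda$. Thus $\lambda\le\Lambda$ throughout. We claim that $\|z-z(\eta)\|_*\le\xi$ at the start of a round and after every correction.

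The claim holds at $\eta=0$. Whenever it holds, the computed values of $g$ and $q$ differ from their exact values by at most $2\Lambda^3\xi\le c/4$. So every $h$ with exact value $g(h)\le\kappa^2$ passes the test. By Lemma 3(b), at least one candidate passes.

Every passing candidate has exact value $g(h)\le4\kappa^2$. By Lemmas 3(a) and 2(b), the current $z$ has proximity at most
$$8\kappa+\Lambda^3\xi\le10^{-3}$$
for the new step size. Lemma 2(c) then restores the claim in $O(\log\log\Lambda)$ Newton steps.

*Length of a round.* Let $\bar\eta=\sup\{\eta\in[0,M]:q(\eta)\le c\}$. The round ends no later than the first time that $\eta>\bar\eta$ or $\eta\ge M$.

Consecutive candidates for $h$ differ by a factor 2. By Lemma 3(b), every increase therefore satisfies $h\ge\kappa/(4\lambda)$. So only $O(1)$ increases occur while $\eta\le1$.

For $1\le\eta<\bar\eta$, apply Lemma 3(c) with $\eta^*$ increasing to $\min\{\bar\eta,2\eta\}$. This gives
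$$h\ge\tfrac14\big(\min\{\bar\eta,2\eta\}-\eta\big).$$
Each increase thus either multiplies $\eta$ by at least $5/4$ or reduces $\bar\eta-\eta$ by at least a quarter. After $O(\log\Lambda)$ increases, $\bar\eta-\eta<\kappa/(4\Lambda)$. One more increase ends the round. Each increase tests $O(\log\Lambda)$ candidates, which gives the stated cost of a round.

*Number of rounds.* The committed point satisfies $\|\hat z-z(\eta)\|_*\le\Lambda\xi$. Hence the updated vector $w^+$ satisfies
$$\Phi(Jw^+)\le\Phi(Jw)-\frac{q(\eta)}{\lambda^2}+\frac c{16\Lambda^2}.\tag{13}$$
Every round except the last has $\eta<M$, so it ends through the test on $q$. Its exact value then satisfies $q(\eta)\ge c/4$, and the potential falls by at least $c/(8\lambda^2)$.

Suppose there are $T$ such rounds, with final values $\lambda_1,\dots,\lambda_T$. The vector $w$ is always a nonnegative multiple of a point of $Z$. Thus $\sigma_Z(Jw)\ge0$, and $\Phi(Jw)\ge-\Omega$ by (P1). Also $\Phi(0)\le0$. It follows that
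$$\sum_t\lambda_t^{-2}\le8\Omega/c,\qquad\sum_t\lambda_t\le T+M.$$
Hölder's inequality gives $T^3\le(T+M)^2\cdot8\Omega/c$. Therefore
$$T=O\big(\Omega+(\Omega M^2)^{1/3}\big)=O\big((\Omega+1)\epsilon^{-2/3}\big).$$

*Output.* By (13), the last round raises the potential by at most 1. So $\Phi(Jw)\le1$ at termination, and
$$\sigma_Z(J\bar z)=\frac{\sigma_Z(Jw)}S\le\frac{\Omega+1}M=\epsilon.$$
Finally, $\bar z$ is a convex combination of points of $Z$. ∎

### Proof of Lemma 4

The power sums $P_k(\theta)=\sum_i\lambda_i(\theta)^k$ are polynomials, by Newton's identities. Roots are locally bounded for complex $\theta$, so $\sum_kP_k/k!$ is entire. Hence $\Phi$ is real analytic.

Since $\lambda_{\max}$ is the support function of the base, (P1) is immediate. Moreover, $\|V\|$ is the maximum of $|\langle x,V\rangle|$ over the base. It is a norm because $\mathcal K^*$ is pointed.

Fix $\theta$ and $V$. Apply Fact A to $(t,a,b)\mapsto p(te-a\theta-bV)/p(e)$. The eigenvalues of $\theta+sV$ are then those of $B_0+sB_1$, and the eigenvalues of $V$ are those of $B_1$. By Fact B,
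$$\Phi(\theta+sV)=\log\int e^{su}\,d\mu(u)-\log n,$$
with $\mu$ supported in $[-\|V\|,\|V\|]$.

The second and third derivatives at $s=0$ are the second and third central moments of the normalized measure. The variance lies in $[0,\|V\|^2]$, which gives convexity and (P2). Since $|u-\mathbb Eu|\le2\|V\|$, the third central moment is at most $2\|V\|$ times the variance in absolute value. This gives (P3).

For the ball, restrict the Lorentz potential to points $(\theta,0)$. Their eigenvalues are $\pm\|\theta\|_2$. ∎

### Proof of Theorem 2

Let $\Phi_X,\Phi_Y$ be the potentials of Lemma 4. Take
$$Z=\tfrac12(X\times Y),\qquad\Phi(u,v)=\tfrac12\big(\Phi_X(u)+\Phi_Y(v)\big),\qquad J(x,y)=(-A^*y,Ax),$$
with the norm $\|(u,v)\|=\max\{\|u\|,\|v\|\}$. The dual norm is the sum of the two dual norms, so $Z$ lies in its unit ball. Properties (P1)–(P3) hold with $\Omega=\frac12\log(n_1n_2)$.

The two dual unit balls are $\operatorname{conv}(X\cup-X)$ and $\operatorname{conv}(Y\cup-Y)$. The payoff bound therefore gives $\|Jz\|\le\|z\|_*$. For $z=\frac12(x,y)$ we have $\sigma_Z(Jz)=\frac14\epsilon_{\rm sad}(x,y)$. Apply Theorem 1 with accuracy $\epsilon/4$. ∎

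### Proof of Theorem 3

(a) Take $X=\Delta(\mathcal K)$ and $Y=\mathcal B_m$. Suppose $\epsilon_{\rm sad}(x,y)\le\epsilon'$, and put $\ell=\min_{x'\in X}\langle y,Ax'\rangle$.

As in Yu et al. (2014), if $\ell>0$ then $y$ solves CDFP. Otherwise $\|Ax\|_2\le\ell+\epsilon'\le\epsilon'$. Since $\|Ax\|_2\ge\rho(A)$, the first case must occur when $\rho(A)>\epsilon'$.

Run Theorem 2 with $\epsilon'=1,\frac12,\frac14,\dots$, stopping when $\ell>0$ or after the first run with $\epsilon'\le\epsilon$. The costs form a geometric series, which gives the stated bound.

(b) The support function of $A\Delta(\mathcal K)$ is at least $\gamma$ on unit vectors. So this set contains $\gamma\mathcal B_m$, and in particular $\gamma\le1$.

Given $x\in\Delta(\mathcal K)$ with $u=Ax\ne0$, set $b=\gamma u/\|u\|_2$. The map $x'\mapsto\frac12(Ax'+b\langle e,x'\rangle)$ is normalized and vanishes at some point of the base. Theorem 2 with accuracy $\gamma/4$ therefore gives $x'$ with $\|Ax'+b\|_2\le\gamma/2$.

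Set $t=\|u\|_2/\gamma$ and $x^+=(x+tx')/(1+t)$. Then $x^+\in\Delta(\mathcal K)$ and
$$\|Ax^+\|_2\le t\,\|Ax'+b\|_2\le\|u\|_2/2.$$
Repeat this $\lceil\log_2(1/\epsilon)\rceil$ times, starting from any point of the base. ∎

### Proof of Theorem 4

Replace $\Omega$ by an integer upper bound and round $\epsilon$ down to a power of two. The tolerances $\xi,\zeta$ in Algorithm 1 are inverse polynomials in $\Lambda$. All norms involved are within a factor $\operatorname{poly}(L)$ of the Euclidean norm. It suffices to implement each operation within its tolerance, in size $\operatorname{poly}(L\Lambda)$ and depth $\operatorname{polylog}(L\Lambda)$.

*The potential.* Every argument of $\Phi$ has norm $O(\Lambda)$. For each player, the function $F=\sum_ie^{\lambda_i}=\sum_kP_k/k!$ is thus at least $e^{-O(\Lambda)}$.

Truncating the series at degree $\operatorname{poly}(\Lambda,\log L)$ gives $F$ and its first two derivatives with error $e^{-C\Lambda}L^{-C}$, for any desired constant $C$. For the listed cones, $P_k$ is a sum of terms of the forms
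$$\theta_i^k,\qquad(\theta_0+\|\theta'\|_2)^k+(\theta_0-\|\theta'\|_2)^k,\qquad\operatorname{Tr}\theta^k.$$
The middle expression is a polynomial, by the binomial formula. These terms and their derivatives are computed by scalar and matrix powering. Powering, division and logarithms with polynomially many bits all have polynomial size and polylogarithmic depth. We obtain $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ to any inverse polynomial accuracy.

*The Newton step.* By Lemma 2(a), the inverse of $I-\eta HJ$ has norm at most $3\Lambda$. Inverse polynomial approximations of $H$ and $r$ therefore determine $\delta$ to the required accuracy. Solve the resulting rational system exactly (Csanky, 1976), and round the new iterate.

*Feasibility.* To obtain a rational $\hat z\in Z$, first move each component of the approximate gradient slightly toward the center of its base. Then round it within the affine hull of that base. Each base contains a relative ball of radius $1/\operatorname{poly}(L)$ around its center, so inverse polynomial precision suffices.

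All stored numbers have polynomial length. Unrolling the loops to the bounds of Theorem 1 gives the circuits. ∎

### Proof of Theorem 5

Let $s,k\ge1$ be integers, and put $T=sk$ and $d=2T+1$. We first show that, for $n=d^k$ and $m\ge2T+2$, no algorithm with $T$ queries succeeds on all instances with margin at least $1/(8s\sqrt k)$.

*Construction.* Denote the queries by $(x_t,y_t)$, $1\le t\le T$, and the output by $y_{T+1}$. We construct orthonormal vectors $u_1,\dots,u_{T+1}$ and symmetric matrices $G_1,\dots,G_T$. With $G_0=I/\sqrt s$ and $G_{T+1}=0$, define
$$A^*y=\frac15\sum_{t=1}^{T+1}\langle u_t,y\rangle\,(G_{t-1}-G_t).$$
After seeing $y_t$, choose $u_t$ orthogonal to $y_1,\dots,y_t$ and to the earlier $u$'s.

Split $1,\dots,T$ into $k$ consecutive epochs of length $s$. Identify $\mathbb R^n$ with $(\mathbb R^d)^{\otimes k}$, and fix a unit vector $f_0\in\mathbb R^d$. For $t$ in epoch $i$, set
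$$G_t=P_1\otimes\dots\otimes P_{i-1}\otimes(f_0f_t^T+f_tf_0^T)\otimes I.$$
Choose the unit vector $f_t$ orthogonal to $f_0$ and to the earlier $f$'s of its epoch, and so that $G_t$ is orthogonal to $x_1,\dots,x_t$. These are at most $s+T<d$ linear conditions. At the end of epoch $i$, set
$$P_i=\psi_i\psi_i^T,\qquad\psi_i=\frac1{\sqrt2}\Big(f_0+\frac1{\sqrt s}\sum_{t\in\text{epoch }i}f_t\Big).$$
By the orthogonality conditions, the answer to query $t$ involves only $u_1,\dots,u_t$ and $G_0,\dots,G_t$. Every answer is therefore consistent with the final $A$.

*Failure and margin.* The density matrix $x^*=P_1\otimes\dots\otimes P_k$ satisfies $\langle G_t,x^*\rangle=1/\sqrt s$ for $0\le t\le T$. Since $u_{T+1}\perp y_{T+1}$, we get $\langle A^*y_{T+1},x^*\rangle=0$. So the output is not a solution.

On the other hand, the unit vector $y=\sum_tu_t/\sqrt{T+1}$ gives
$$A^*y=\frac I{5\sqrt{s(T+1)}}\succeq\frac I{8s\sqrt k}.$$

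*Normalization.* Fix $y$. Put $a_t=\langle u_t,y\rangle$ and $b_t=a_{t+1}-a_t$, so that $\|b\|_2\le2\|y\|_2$. Then
$$5A^*y=a_1G_0+\sum_{i=1}^kM_i,\qquad M_i=\sum_{t\in\text{epoch }i}b_tG_t,\qquad\sum_i\|M_i\|^2=\|b\|_2^2.$$

Let $Q_0=I$, $Q_i=P_1\otimes\dots\otimes P_i\otimes I$ and $\Pi_i=Q_{i-1}-Q_i$. The $\Pi_i$ are mutually orthogonal projections. We have $M_i=Q_{i-1}M_iQ_{i-1}$ and $Q_iM_iQ_i=\beta_iQ_i$, where $\beta_i=s^{-1/2}\sum_{t\in\text{epoch }i}b_t$. Hence
$$M_i=\beta_iQ_i+\Pi_iM_i+Q_iM_i\Pi_i.$$
By orthogonality of the $\Pi_i$, each of $\sum_i\Pi_iM_i$ and $\sum_iQ_iM_i\Pi_i$ has norm at most $\|b\|_2$. By telescoping, the eigenvalues of $a_1G_0+\sum_i\beta_iQ_i$ are $a_{js+1}/\sqrt s$ for $0\le j\le k$. Therefore
$$\|5A^*y\|\le\|y\|_2+2\|b\|_2\le5\|y\|_2,$$
which is the required normalization.

*Parameters.* For $n>d^k$, append diagonal copies of the entry $(A^*y)_{11}$. This preserves the margin and the normalization, and each query reduces to one query of the smaller instance. Now take
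$$k=\min\left\{\left\lfloor\frac{\log n}{\log\rho^{-2}}\right\rfloor,\ \left\lfloor\frac1{64\rho^2}\right\rfloor\right\},\qquad s=\left\lfloor\frac1{8\rho\sqrt k}\right\rfloor.$$
Both numbers are at least 1, and $T\le1/(64\rho^2)$. Thus $d^k\le n$ and $2T+2\le m$. The margin is at least $\rho$, and $T\ge\sqrt k/(16\rho)$. This is the claimed bound. ∎
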